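# LOCAL MESSAGE PASSING NEEDS CAPACITY EXPONENTIAL IN THE PATTERN RADIUS TO COUNT EXACTLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing graph neural networks (GNNs) cannot count most subgraphs in the worst case, but they can once Weisfeiler–Leman colors identify the ego-nets of the input. The known construction recognizes whole ego-nets, and it is natural to hope for far smaller networks. We show that these do not exist when the graphs are large compared with the receptive field. Call *capacity* the number of bits that a node sends along an edge over all layers, plus those it contributes to a sum readout. For every fixed connected unlabeled pattern of diameter $D$ that is not a star, exact counting on graphs of maximum degree $\Delta$ needs capacity $\Omega(\Delta^{\max(1,\lfloor D/3\rfloor)})$. This holds for arbitrary update functions and for i.i.d. node labels of any distribution, including labels that tell all nodes apart. Collecting ego-nets is therefore optimal up to a constant factor in the exponent. For non-induced counts of cliques, 4-cycles, 6-cycles and trees of diameter 3, 4 or 6, we determine the exponent exactly. For $k$-cycles in graphs of degree three with at most one cycle, message passing needs capacity $\Omega(2^{k/3})$, while a subgraph GNN needs $O(k^2)$. The main tool is a theorem stating that narrow networks cannot tell a ring from its infinite cover. For triangles, it raises the best known threshold for general message passing protocols from $\sqrt{\Delta}$ to $\Delta$.

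## 1 INTRODUCTION

Counting small substructures is a standard test of what a graph neural network (GNN) can compute. Message passing is bounded by the Weisfeiler–Leman (WL) algorithm (Morris et al., 2019; Xu et al., 2019), and so stars are the only connected unlabeled patterns that it counts on all graphs (Arvind et al., 2020; Chen et al., 2020).

Pellizzoni et al. (2025) showed that this obstruction seldom occurs in real data. On molecular benchmarks, a few WL iterations almost always determine the ego-net of a node. Under this condition, called identifiability, a GNN whose depth does not grow with the graph counts every pattern of bounded radius. Their work leaves two questions open. First, their general construction recognizes the entire ego-net, which they note may be wasteful. Can a given pattern be counted much more cheaply? Second, if expressivity is not the bottleneck, what advantage is left to more expressive architectures?

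We answer both questions in terms of *capacity*, which for a standard GNN is depth times width times precision. We consider exact counts, sum readouts, and graphs whose size is exponential in the depth. In this setting the worst-case obstruction survives as a cost. Even when every node has its own label, a narrow network behaves as if it were running on a cover of its input. For every connected unlabeled pattern other than a star, overcoming this takes capacity $\Delta^{\Theta(\text{radius})}$ (Table 1).

Table 1: Exponent of the maximum degree $\Delta$ in the capacity needed for exact non-induced counting (Corollary 2). The pattern and the depth are fixed, the depth exceeds the radius, node labels are distinct, and the graph size is a large enough power of $\Delta$. Logarithmic factors are omitted.

| Pattern | Lower bound | Upper bound |
|---|---|---|
| Stars | 0 | 0 |
| Other cliques and complete bipartite graphs; trees of diameter 3 or 4 | 1 | 1 |
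| The 6-cycle; trees of diameter 6 | 2 | 2 |
| The $k$-cycle; trees of diameter $k\ge3$ | $\lfloor k/3\rfloor$ | $\lceil k/2\rceil-1$ |
| Any connected non-star of diameter $D$ and radius $r$ | $\max(1,\lfloor D/3\rfloor)$ | $r$ |

The paper makes three contributions:

(1) It proves that a network of small capacity cannot distinguish a ring with tree-like surroundings from its cover, either at a node (Theorem 1) or through a sum readout (Theorem 2).

(2) It derives a capacity lower bound for every connected unlabeled pattern other than a star, for both induced and non-induced counts (Theorem 3).

(3) It gives an exponential capacity gap between message passing and subgraph GNNs, on identifiable graphs of degree three (Section 5.2).

### 1.1 RELATED WORK

**Subgraph counting and GNNs** Zhang et al. (2024) characterize the patterns that several architectures count on all graphs. Random features remove the WL barrier on graphs of bounded size (Sato et al., 2021; Abboud et al., 2021). Nerem et al. (2026) study random features across graph sizes. Their lower bounds concern the number of colors and trials, whereas ours allow arbitrarily many colors. They also show that a tree can be *detected* with width independent of $\Delta$. Theorem 3 rules out the analogous capacity bound for counting.

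**Size lower bounds** Loukas (2020) transferred lower bounds from distributed computing to the product of depth and width. The bounds for fixed cycles come from two-party reductions (e.g., Drucker et al., 2014) on graphs whose degrees grow with their size. Dai et al. (2026) prove a tower lower bound on the width of max-aggregation networks, for a specially constructed target function.

**Distributed triangle detection** One-round triangle detection needs $\Omega(\Delta)$ bits per edge (Fischer et al., 2018; Abboud et al., 2020). Two-party reductions fail for triangles, and the first randomized multi-round bound is due to Assadi & Sundaresan (2025). The closest work to ours is that of Danieli & Waizer (2026). They show that a triangle surrounded by $\Delta$-regular trees looks like a tree to any protocol using $o(\sqrt\Delta)$ bits per edge, and deduce a nearly logarithmic round lower bound. Our regular hosts extend their instance, and our Lemma 2 adapts their prediction budget and causal substitute. We replace their pinning step, which loses the square root, by a stopping time argument. For factors of i.i.d. on trees, exponential decay of information with distance was proved by Gerencsér & Harangi (2019).

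## 2 PRELIMINARIES

Graphs are simple and undirected, and $\Delta\ge3$ bounds the degrees of the target graphs. A *pattern* $P$ is a connected unlabeled graph with $s\ge2$ nodes, diameter $D$ and radius $r$. An *embedding* of $P$ in $G$ is an injective map $V_P\to V_G$ that preserves edges. It is *induced* if it also preserves non-edges. We write $\mathrm{cnt}(P,G)$ for the number of embeddings, or of induced embeddings when so stated. Target graphs carry node labels, which the network may use and the pattern ignores. The *reach* of $P$ is

$$\rho=\min_{o\in V_P}\ \max_{\{u,v\}\in E_P}\ \min\big(d_P(o,u),d_P(o,v)\big).$$

It satisfies $r-1\le\rho\le r$, and it is zero exactly for stars.

**Identifiability** The $k$-ego-net of $v$ is the rooted labeled subgraph induced by the nodes within distance $k$ of $v$. The depth-$\ell$ truncated universal cover at $v$ is the labeled tree of non-backtracking walks of length at most $\ell$ from $v$. A set of graphs is *$(\ell,k)$-identifiable* if, across the set, the latter determines the former (Pellizzoni et al., 2025).

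**Networks and capacity** A GNN with $L$ layers starts from encodings $h_v^0$ of the labels and computes

$$h^\ell_v=f_\ell\big(h_v^{\ell-1},\{\!\{h_u^{\ell-1}:u\in\mathcal N(v)\}\!\}\big),\qquad h_G=f_{\rm out}\Big(\sum_v h_v^L\Big).$$

The functions $f_\ell$ and $f_{\rm out}$ are arbitrary.

Our lower bounds hold in a more general model, which we call a *network*. Each node has an independent *seed*, consisting of a label drawn from a fixed distribution, private randomness, and a uniformly random numbering of its edges. All nodes follow the same rule. In round $\ell=1,\dots,L$, a node sends $b_\ell$ bits along each edge. These may differ between edges, and may depend on its seed and on everything it received in earlier rounds. At the end, it outputs $h_v\in\{0,\dots,2^p-1\}^w$. The graph-level output is any function of $\Sigma(G)=\sum_v h_v$. The *capacity* is

$$B=b_1+\dots+b_L+wp .$$

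A GNN is a network whose capacity is the total bit length of $h_v^0,\dots,h_v^L$. With width $w$ and $p$-bit fixed-point embeddings, this is $(L+1)wp$. Real-valued embeddings are treated in Section 5.1.

**Information** We write $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$ for entropy, mutual information and divergence in nats, and $\mathrm{TV}$ for total variation distance. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## 3 COUNTING BY COLLECTING EGO-NETS

We start with the inputs on which expressivity is least in doubt. Let $\mathcal G_{n,\Delta}$ be the set of graphs with at most $n$ nodes, degrees at most $\Delta$, and pairwise distinct labels from $\{1,\dots,n^3\}$. One WL iteration determines each of these graphs. Every embedding into one of them uses distinct colors, and so meets the colorfulness condition of Pellizzoni et al. (2025). The following standard construction is our baseline.

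**Proposition 1.** *The set $\mathcal G_{n,\Delta}$ is $(k+1,k)$-identifiable for every $k$. A GNN with $\rho+1$ layers and capacity $O\big((\Delta-1)^\rho\log n+s\log\Delta\big)$ computes $\mathrm{cnt}(P,\cdot)$ on it. For induced counts, the same holds with $r$ in place of $\rho$.*

Only the last layer of this GNN uses the structure of the pattern. The next two sections limit what can be gained by using that structure earlier.

## 4 NARROW NETWORKS CANNOT TELL A RING FROM ITS COVER

### 4.1 INDISTINGUISHABILITY OF NODES

For cycles and trees, our hard instances are built from regular trees. Other patterns need trees whose nodes are replaced by small graphs, so we use a definition that covers both.

**Definition 1.** *Let $U$ be a graph whose nodes are partitioned into finite bags, indexed by the nodes of a locally finite tree $T$. Let $(a_i)_{i\in\mathbb Z}$ be a path in $T$, called the axis. A symmetry is an automorphism of $U$ that permutes the bags according to an automorphism of $T$. We call $U$ a host with period $m\ge3$, branching $q$ and thickness $\kappa\ge1$ if:*

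*(i) every edge lies in a bag or joins two bags adjacent in $T$, and at most $\kappa$ edges join any two bags;*

*(ii) some symmetry $\sigma$ maps $a_i$ to $a_{i+m}$ for all $i$;*

*(iii) for every subpath $x_0,\dots,x_{t+1}$ of the axis, read in either direction, the symmetries that fix $x_0$, $x_1$ and all nodes in their bags move $x_{t+1}$ to at least $q^t$ nodes of $T$.*

**Regular hosts** Take $U=T$ to be the $\Delta$-regular tree, with singleton bags. For every $m\ge3$, this is a host with $q=\Delta-1$ and $\kappa=1$.

**Layered hosts** Let $F$ be a finite graph with a map $c:V_F\to\mathbb Z_m$ under which adjacent nodes have equal or consecutive values. Let $T$ be the oriented tree in which every node has $q$ incoming and $q$ outgoing arcs. Give its nodes integer heights that increase by one along arcs, and take as axis a directed path with $a_i$ at height $i$. The bag of $x$ consists of the pairs $(x,v)$ such that $c(v)$ is the height of $x$ modulo $m$.

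An edge $\{u,v\}$ of $F$ with $c(u)=c(v)$ yields the edges between $(x,u)$ and $(x,v)$. An edge with $c(v)=c(u)+1$ yields the edges between $(x,u)$ and $(y,v)$ for arcs $x\to y$. Every automorphism of the oriented tree that shifts heights by a multiple of $m$ induces a symmetry. We thus obtain a host with branching $q$, thickness at most $|V_F|^2$ and degrees at most $q|V_F|$.

**Lines and rings** Fix a host and an integer $K\ge L+3$, and put $j=\lfloor m/3\rfloor$. The *line* $G_\infty$ is obtained from $U$ by deleting the bags at distance more than $K$ from the axis.

Divide the axis into consecutive intervals whose lengths repeat the sequence $j,j,m-2j$. The *block* $A_i$ consists of the remaining bags whose nearest axis node is in the $i$-th interval. The *interface* $e_i$ is the set of edges between $A_{i-1}$ and $A_i$. The symmetry $\sigma$ maps $A_i$ to $A_{i+3}$.

The *ring* $G_\circ=G_\infty/\sigma$ consists of $A_0,A_1,A_2$, joined cyclically. For a regular host, it is an $m$-cycle with trees attached. Throughout, we set

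$$\gamma=\sqrt{\kappa B/q^{\,j}} .$$

**Theorem 1.** *Consider any network with $L$ rounds and capacity $B$. For $i=0,1,2$, the joint laws of the seeds, received messages and outputs of the nodes of $A_i$ in $G_\circ$ and in $G_\infty$ are at total variation distance at most $56\gamma$.*

The idea is as follows. Seen from one interface of a block, the other is one among $q^j$ equivalent interfaces, all of which compete for the same few bits. So in the line, a block passes almost no signal from one side to the other. If two blocks of the ring passed no signal at all, the third could not notice that their far ends are joined.

This reasoning is circular, because a block is only known to be silent on inputs that are typical for the line. We break the circle by looking at the first message that makes some block atypical. Until then, each block's transcript has at most four times its probability in the line. A first failure is therefore unlikely, and the estimate loses nothing with the number of rounds.

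**Comparison with previous work** For a regular host with $m=3$, Danieli & Waizer (2026, Theorem 5.6) obtain distance $O\big((B/\sqrt\Delta)^{1/2}\big)$, where $B$ includes the bits of an identifier. Theorem 1 gives $O\big((B/\Delta)^{1/2}\big)$. The resulting threshold is optimal up to a logarithmic factor, since nodes can exchange their lists of neighbors.

Rings describe the typical surroundings of short cycles in random regular graphs, so the theorem also has an average-case form.

**Corollary 1.** *Fix $k\ge3$ and a network of capacity $B$ in which each node outputs a bit. Run it on a uniformly random $\Delta$-regular graph with $n$ nodes, and let $v$ be a uniformly random node. As $n\to\infty$,*

$$\big|\Pr[h_v=1\mid v\text{ lies on a }k\text{-cycle}]-\Pr[h_v=1]\big|\le56\sqrt{B/(\Delta-1)^{\lfloor k/3\rfloor}}+o(1).$$

### 4.2 INDISTINGUISHABILITY OF GRAPHS

Theorem 1 treats one block at a time, while a readout combines all three. To handle the readout, we surround the ring with finite pieces of the line. Let $J$ be the subgraph of $G_\infty$ induced by $A_{-K},\dots,A_K$, and let $J'$ be the one induced by $A_{-K},\dots,A_{K+3}$. Put $n_0=|V_{J'}|$ and $N=n_0q^{2j}$, and form the disjoint unions

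$$G_0=N\cdot J\ \sqcup\ (N+1)\cdot J',\qquad G_1=(N+1)\cdot J\ \sqcup\ N\cdot J'\ \sqcup\ G_\circ .$$

These graphs have the same number of nodes.

**Theorem 2.** *Every network with $L$ rounds and capacity $B$ satisfies $\mathrm{TV}\big(\Sigma(G_0),\Sigma(G_1)\big)\le344\gamma$.*

The proof cuts up the ring and three copies of $J$, and reassembles the pieces into three pieces of the line. This expresses the ring's contribution to the readout through fluctuations of the kind that the other components already produce.

## 5 LOWER BOUNDS FOR ALL PATTERNS

It remains to find, for each pattern, a host whose *defect*

$$\delta=\mathrm{cnt}(P,G_0)-\mathrm{cnt}(P,G_1)=\mathrm{cnt}(P,J')-\mathrm{cnt}(P,J)-\mathrm{cnt}(P,G_\circ)$$

is not zero. A cycle appears when the line is closed into a ring. A pattern of diameter $m$ can instead disappear, because two of its nodes collide. This use of covers and of quotients of the pattern follows Angluin (1980) and Curticapean et al. (2017).

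**Proposition 2.** *Let $P$ be a pattern that is not a star, and let $K\ge s$. The following hold for both induced and non-induced counts.*

*(a) If $P$ is a $k$-cycle, the regular host of period $k$ has $\delta\ne0$.*

*(b) If $P$ is a tree with degrees at most $\Delta$, the regular host of period $D$ has $\delta\ne0$.*

*(c) For every such $P$, there are a graph $F$ with at most $s$ nodes and a map $c:V_F\to\mathbb Z_{\max(3,D)}$ whose layered hosts have $\delta\ne0$ for all but at most $s-1$ values of $q\ge1$.*

Combining this with Theorem 2 gives the main result.

**Theorem 3.** *Let $P$ be a connected unlabeled pattern that is not a star. Define $B^*$ by any of the following cases that applies:*

*(a) $B^*=(\Delta-1)^{\lfloor k/3\rfloor}$, if $P$ is a $k$-cycle;*

*(b) $B^*=(\Delta-1)^{\lfloor D/3\rfloor}$, if $P$ is a tree with degrees at most $\Delta$;*

*(c) $B^*=s^{-2}\big(\Delta/(2s)\big)^{\max(1,\lfloor D/3\rfloor)}$, if $\Delta\ge2s^2$.*

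*For every $L\ge1$, and for either induced or non-induced counts, there are graphs $G_0,G_1$ of equal order at most $\Delta^{O(L+s)}$, with degrees at most $\Delta$ and $\mathrm{cnt}(P,G_0)\ne\mathrm{cnt}(P,G_1)$, that have the following property. Under i.i.d. labels of any distribution, the outputs on $G_0$ and $G_1$ of any network with $L$ rounds and capacity $B$ are at total variation distance at most $344\sqrt{B/B^*}$.*

*In particular, a network that is correct with probability at least $2/3$ on both graphs has $B\ge B^*/1032^2$. In cases (a) and (b), $G_0$ is a forest and $G_1$ has exactly one cycle.*

The two graphs depend on the network only through its depth, so the network may be tailored to them. In case (a) one of the counts is zero, and the bound also applies to detection and to multiplicative approximation.

Taking labels from a large range makes them distinct, which allows a direct comparison with Proposition 1.

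**Corollary 2.** *Fix a pattern $P$ that is not a star and a depth $L>r$. Let $n=\Delta^C$ for a sufficiently large integer constant $C$. As $\Delta\to\infty$, the least capacity of a GNN with at most $L$ layers that computes $\mathrm{cnt}(P,\cdot)$ on $\mathcal G_{n,\Delta}$ lies between*

$$\Omega\big(\Delta^{\max(1,\lfloor D/3\rfloor)}\big)\qquad\text{and}\qquad O\big(\Delta^{\rho}\log\Delta\big).$$

*For a $k$-cycle, the lower bound improves to $\Omega(\Delta^{\lfloor k/3\rfloor})$. For induced counts, the same bounds hold with $r$ in place of $\rho$.*

Since $\max(1,\lfloor D/3\rfloor)\ge D/5$ and $\rho\le r\le D$, the optimal exponent is between $r/5$ and $r$ for every such pattern. The two bounds have the same exponent for the patterns in the second and third rows of Table 1.

### 5.1 REAL-VALUED EMBEDDINGS

The lower bound extends to exact real arithmetic, at a price logarithmic in the Lipschitz constants. Consider a sum-aggregation GNN of width $w$,

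$$h_v^\ell=f_\ell\Big(h_v^{\ell-1},\sum_{u\in\mathcal N(v)}h_u^{\ell-1}\Big),$$

with i.i.d. inputs $h_v^0\in[0,1]^w$. Suppose that the maps $f_\ell$ and $f_{\rm out}$ are $\Lambda$-Lipschitz in the maximum norm, and that $\|f_\ell(0)\|_\infty\le\Lambda$, where $\Lambda\ge2$.

**Corollary 3.** *If such a GNN is within $1/4$ of the count with probability at least $2/3$ on both graphs of Theorem 3, then $wL(L+s)\log(\Lambda\Delta)=\Omega(B^*)$, with an absolute implied constant.*

For cycles or paths of length $k$ in graphs of degree three, one of $w$, $L$ and $\log\Lambda$ must therefore be $2^{\Omega(k)}$.

### 5.2 WHAT MORE EXPRESSIVE ARCHITECTURES GAIN

A root-marking subgraph GNN (You et al., 2021) runs the same GNN once for each node, with that node marked, and adds up the results. By its capacity we mean that of the shared GNN.

**Proposition 3.** *On graphs with degrees at most $\Delta$ and no cycle shorter than $k$, a root-marking GNN with $k$ layers and capacity $O(k^2\log\Delta)$ counts $k$-cycles exactly.*

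Take the graphs of Theorem 3(a) with $\Delta=3$, under all distinct labelings as in Section 3. This set is identifiable, so both architectures can count $k$-cycles on it. Root marking does so with capacity $O(k^2)$, while message passing needs $\Omega(2^{k/3})$. The subgraph GNN pays by running many copies, but these copies share their weights.

## 6 DISCUSSION AND CONCLUSIONS

Identifiability guarantees that the information needed for counting is present in the WL colors. We have shown that extracting it has an unavoidable cost. For every connected unlabeled pattern other than a star, exact counting by local message passing needs capacity exponential in the radius. Architectures beyond WL can thus have exponentially smaller embeddings even on data where they distinguish no additional graphs.

The results have limits. The hard graphs are exponentially large in the depth, and the model has no virtual node or global attention. The bounds concern capacity, and we make no claim about sample complexity or optimization. They do not exclude good additive approximations, or cheap counting of labeled patterns. Their constants are too weak to constrain networks on small molecules.

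We also do not determine the exponent in general. For $k$-cycles it lies between $\lfloor k/3\rfloor$ and $\lceil k/2\rceil-1$, and the first open case is the 5-cycle.

# A PROOFS

## A.1 SECTION 3

*Proof of Proposition 1.* Since labels are distinct, we name nodes by their labels. The nodes of the $k$-ego-net of $v$ are the labels at depth at most $k$ in the universal cover. Each edge of the ego-net appears by depth $k+1$, because it extends a shortest path to its nearer endpoint. Every adjacency in the cover comes from an edge. This proves identifiability.

Let $E_\ell(v)$ be the set of edges with an endpoint within distance $\ell-1$ of $v$, with $E_0(v)=\emptyset$. Then

$$|E_\ell(v)|\le\sum_{i<\ell}\Delta(\Delta-1)^i\le3(\Delta-1)^\ell,\qquad E_{\ell+1}(v)=E_1(v)\cup\bigcup_{u\in\mathcal N(v)}E_\ell(u).$$

For $\ell\le\rho$, let $h_v^\ell$ encode the label of $v$ and the set $E_\ell(v)$. These embeddings take $O((\Delta-1)^\rho\log n)$ bits in total.

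Let $o$ attain the minimum in the definition of $\rho$. An embedding of $P$ that maps $o$ to $v$ uses only edges of $E_{\rho+1}(v)$. The last layer forms this set and outputs the number of such embeddings, which is at most $\Delta^{s-1}$. Summing over $v$ gives the count. For induced counts, take $o$ to be a center of $P$, and note that $E_{r+1}(v)$ contains all edges of the $r$-ego-net. ☐

## A.2 SECTION 4.1

Partition the nodes of a graph into finitely many parts. A *prefix* specifies, for some $\ell$, all messages between parts in the rounds before $\ell$, and some of those in round $\ell$. The seeds of a part $A$ are *consistent* with a prefix $x$ if $A$ sends the messages listed in $x$ when its incoming messages are read from $x$.

Let the *weight* $\psi_A(x)$ be the probability of consistency. It depends only on the portion of $x$ on the boundary of $A$. It does not change when an incoming message is appended, since a message depends only on earlier rounds. The next lemma is the usual rectangle property of protocols (Kushilevitz & Nisan, 1997).

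**Lemma 1.** *A prefix $x$ has probability $\prod_A\psi_A(x)$. Given $x$, the seeds of different parts are independent, and those of $A$ are conditioned only on being consistent with $x$. In particular, a next message $z$ sent by $A$ has conditional probability $\psi_A(xz)/\psi_A(x)$.*

*Proof.* By induction on the rounds, the execution agrees with $x$ if and only if every part is consistent with $x$. These events depend on disjoint sets of independent seeds. ☐

**Notation** We regard everything sent across an interface in one direction and one round as a single message. Split each round into six *steps*, one for each direction and each interface index modulo 3, in a fixed order. Time runs over $t=0,\dots,6L$.

Let $X_i$ be the transcript on $e_i$. The *view* $V_i^t$ of block $A_i$ is the pair of prefixes of $X_i$ and $X_{i+1}$ at time $t$. We use the same symbol for a law on complete transcripts and for its marginals on prefixes.

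Let $\psi_i$ be the weight of $A_i$. Let $\psi_i^-$ and $\psi_i^+$ be the weights of the halves of $G_\infty$ to the left and to the right of $e_i$. All of these are 3-periodic in $i$. By Lemma 1, the laws of $X_i$ and of $(X_i,X_{i+1})$ in the line are

$$\mu_i(x)=\psi_i^-(x)\,\psi_i^+(x),\qquad \nu_i(x,y)=\psi_i^-(x)\,\psi_i(x,y)\,\psi_{i+1}^+(y).$$

The law of $(X_0,X_1,X_2)$ in the ring is

$$Q(x,y,z)=\psi_0(x,y)\,\psi_1(y,z)\,\psi_2(z,x).$$

Information travels one edge per round and $K>L$. Hence the deleted bags do not affect the interfaces, and $\psi_i^\pm$, $\mu_i$ and $\nu_i$ are the same in $U$ as in $G_\infty$.

A *left strategy* on an interface is a function $\alpha\ge0$ on its prefixes with $\alpha(\emptyset)=1$, such that

- $\sum_z\alpha(yz)=\alpha(y)$ when the next message $z$ is sent by the left side;
- $\alpha(yz)=\alpha(y)$ when it is sent by the right side.

A *right strategy* is defined symmetrically. Mixtures of left strategies are left strategies. If $\alpha$ is a left strategy and $\beta$ a right strategy, summing out the messages from last to first gives

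$$\sum_y\alpha(y)\beta(y)=1,\tag{1}$$

where $y$ ranges over the prefixes at any fixed time.

The next lemma says that a block passes almost no signal. Its proof bounds a directed information (Massey, 1990), in the manner of Danieli & Waizer (2026, Lemmas 3.4 and 4.2).

**Lemma 2.** *For each $i$ there are laws $\nu_i^\leftarrow$ and $\nu_i^\rightarrow$ on complete views, both within total variation distance $\gamma$ of $\nu_i$, whose marginals at every time have the form*

$$\nu_i^\leftarrow(x,y)=\mu_i(x)\,\alpha_x(y)\,\psi^+_{i+1}(y),\qquad \nu_i^\rightarrow(x,y)=\psi_i^-(x)\,\beta_y(x)\,\mu_{i+1}(y).$$

*Here each $\alpha_x$ is a left strategy on $e_{i+1}$, and each $\beta_y$ is a right strategy on $e_i$.*

*Proof.* We construct $\nu_i^\leftarrow$. The other law is obtained by exchanging left and right.

Write $X=X_i$ and $Y=X_{i+1}$. Let $Z_\ell$ be the message that enters $A_i$ through $e_{i+1}$ in round $\ell$, and let $Y^{(\ell)}$ be the prefix of $Y$ that precedes it. We first show that

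$$\sum_{\ell=1}^L\mathrm I\big(Z_\ell;X\mid Y^{(\ell)}\big)\le \frac{2\kappa B\ln2}{q^j}.\tag{2}$$

We work in $U$. The block $A_i$ contains at least $j$ axis nodes. By Definition 1(iii), there are $M=q^j$ symmetries that fix the two bags at $e_i$ pointwise and move the first axis node of $A_{i+1}$ to distinct nodes of $T$. These nodes are equally far from $e_i$. The regions of $U$ that start at them and lead away from $e_i$ are therefore disjoint, and each is attached to the rest of $U$ only by its own copy of $e_{i+1}$.

Let $Y_1,\dots,Y_M$ be the transcripts on these copies, and define $Z_{k,\ell}$ and $Y_k^{(\ell)}$ accordingly. Boldface denotes the tuple over all $k$. By symmetry, each pair $(X,Y_k)$ has law $\nu_i$.

Apply Lemma 1 to the $M$ regions and their complement. Given $\mathbf Y^{(\ell)}$, the messages $Z_{k,\ell}$ are independent, and the law of $Z_{k,\ell}$ depends only on $Y_k^{(\ell)}$. Hence

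$$
\begin{aligned}
\sum_k\mathrm I\big(Z_{k,\ell};X\mid Y_k^{(\ell)}\big)
&=\mathrm H\big(\mathbf Z_\ell\mid\mathbf Y^{(\ell)}\big)-\sum_k\mathrm H\big(Z_{k,\ell}\mid Y_k^{(\ell)},X\big)\\
&\le\mathrm H\big(\mathbf Z_\ell\mid\mathbf Y^{(\ell)}\big)-\mathrm H\big(\mathbf Z_\ell\mid\mathbf Y^{(\ell)},X\big)
=\mathrm I\big(\mathbf Z_\ell;X\mid\mathbf Y^{(\ell)}\big).
\end{aligned}
$$

For different $\ell$, the quantities on the right are distinct terms in the chain rule expansion of $\mathrm I(\mathbf Y;X)$. Their sum is thus at most $\mathrm H(X)\le2\kappa B\ln2$. Dividing by $M$ proves (2).

Now define $\nu_i^\leftarrow$ as follows. Draw the complete transcript $X$ from $\mu_i$, and then generate $Y$ one message at a time.

- A message sent by $A_i$ is drawn from its conditional law under $\nu_i$, given $X$ and the current prefix $y$ of $Y$. If this law is undefined, use any fixed law.
- A message $z$ entering $A_i$ is drawn with probability $\psi^+_{i+1}(yz)/\psi^+_{i+1}(y)$. By Lemma 1, this is its conditional law under $\nu_i$ given $y$ alone.

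By the chain rule, $\mathrm{KL}(\nu_i\,\|\,\nu_i^\leftarrow)$ equals the left side of (2). Pinsker's inequality bounds the distance by $\gamma$.

Given $X$, a prefix $y$ has probability $\alpha_X(y)\psi^+_{i+1}(y)$, where $\alpha_X(y)$ is the product of the probabilities of the first kind. This product is a left strategy. Averaging it over the completions $X$ of a prefix $x$ gives $\alpha_x$ and the stated form. If $\mu_i(x)=0$, choose $\alpha_x$ arbitrarily. ☐

For a view at time $t$, define the ratios

$$u_i^\leftarrow=\nu_i^\leftarrow/\nu_i,\qquad u_i^\rightarrow=\nu_i^\rightarrow/\nu_i,$$

and set both to zero where $\nu_i$ vanishes. In the ring, indices are taken modulo 3.

**Lemma 3.** *For every time $t$, block $i$ and function $f\ge0$,*

$$\mathbb E_Q\big[f(V_i^t)\;u^\leftarrow_{i+1}(V_{i+1}^t)\;u^\rightarrow_{i-1}(V_{i-1}^t)\big]\le\mathbb E_{\nu_i}\big[f(V_i^t)\big].$$

*Proof.* We may take $i=0$. Let $(x,y,z)$ be prefixes at time $t$. If $\nu_1(y,z)$ and $\nu_2(z,x)$ are both positive, then Lemma 2 and periodicity give

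$$\psi_1(y,z)\,u_1^\leftarrow=\psi_1^+(y)\,\alpha_y(z),\qquad \psi_2(z,x)\,u_2^\rightarrow=\beta_x(z)\,\psi_0^-(x).$$

Multiplying these two identities by each other and by $\psi_0(x,y)$, we obtain

$$Q(x,y,z)\,u_1^\leftarrow u_2^\rightarrow=\nu_0(x,y)\,\alpha_y(z)\,\beta_x(z).$$

In all other cases the left side is zero, and so is at most the right side. For fixed $x$ and $y$, the functions $\alpha_y$ and $\beta_x$ are a left and a right strategy on $e_2$. Sum over $z$ using (1), then multiply by $f(x,y)$ and sum over $x$ and $y$. ☐

*Proof of Theorem 1.* Call block $i$ *calm* at time $t$ if both of its ratios are at least $1/2$. This depends only on $V_i^t$, and all blocks are calm at time 0. By Lemma 3, every $f\ge0$ satisfies

$$\mathbb E_Q\big[f(V_i^t)\,\mathbf 1[\text{the other two blocks are calm at time }t]\big]\le4\,\mathbb E_{\nu_i}\big[f(V_i^t)\big].\tag{3}$$

Let $\theta_i$ be the first time at which block $i$ is not calm, or $\infty$ if there is none. In the ring, let $\theta=\min_i\theta_i$.

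*Failures are rare in the line.* Consider the prefixes of positive $\nu_i$-probability at which $u_i^\leftarrow$ drops below $1/2$ for the first time. They define disjoint events, whose union $\mathcal E$ satisfies $\nu_i^\leftarrow(\mathcal E)\le\nu_i(\mathcal E)/2$. Lemma 2 then gives $\nu_i(\mathcal E)\le2\gamma$. The same holds for $u_i^\rightarrow$, so

$$\nu_i(\theta_i<\infty)\le4\gamma.\tag{4}$$

*Failures are rare in the ring.* Suppose that at step $t$ block $a$ sends a message to block $b$. The view of the third block does not change, so it cannot fail for the first time at this step. The event $\theta=t$ thus splits into two cases.

In the first case, $\theta_a=t$. By Lemma 1, the conditional law of the message given the past is the same function of $V_a^{t-1}$ under $Q$ as under $\nu_a$. Let $f(V_a^{t-1})$ be the resulting conditional probability that $\theta_a=t$. The other two blocks are calm at time $t-1$, so (3) at time $t-1$ gives

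$$Q(\theta=\theta_a=t)\le4\,\nu_a(\theta_a=t).$$

In the second case, $\theta_a>t$ and $\theta_b=t$. Now both blocks other than $b$ are calm at time $t$, so (3) at time $t$ gives

$$Q(\theta=t<\theta_a)\le4\,\nu_b(\theta_b=t).$$

Summing over $t$ and using (4),

$$Q(\theta<\infty)\le4\sum_{i=0}^2\nu_i(\theta_i<\infty)\le48\gamma .$$

*The views are close.* Work at the final time, and let $\mathcal E$ be a set of views of block 0. For all $u,u'\ge0$ we have $1\le uu'+(1-u)_++(1-u')_+$. Therefore

$$Q(\mathcal E,\ \theta=\infty)\le\mathbb E_Q\big[\mathbf 1_{\mathcal E}\,u_1^\leftarrow u_2^\rightarrow\big]+\mathbb E_Q\big[(1-u_1^\leftarrow)_+\mathbf 1_{\theta=\infty}\big]+\mathbb E_Q\big[(1-u_2^\rightarrow)_+\mathbf 1_{\theta=\infty}\big].$$

The first term is at most $\nu_0(\mathcal E)$ by Lemma 3. By (3), the second is at most

$$4\,\mathbb E_{\nu_1}(1-u_1^\leftarrow)_+=4\,\mathrm{TV}(\nu_1,\nu_1^\leftarrow)\le4\gamma,$$

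and the third is bounded in the same way. Hence $Q(\mathcal E)\le\nu_0(\mathcal E)+56\gamma$ for every $\mathcal E$. The other blocks are treated identically.

Finally, by Lemma 1, the seeds of a block have the same conditional law given its complete view in the ring and in the line. The seeds and the view determine all messages and outputs in the block. ☐

*Proof of Corollary 1.* We use two standard facts about random $\Delta$-regular graphs (Wormald, 1999). For fixed $k$, the expected number of $k$-cycles tends to $(\Delta-1)^k/(2k)$. The expected number of copies of any fixed graph with more edges than nodes is $O(1/n)$.

It follows that the $(L+1)$-ego-net of $v$ is a tree with probability $1-o(1)$. It also follows that, given that $v$ lies on a $k$-cycle, its $(L+k)$-ego-net contains no other cycle with probability $1-o(1)$. The two probabilities in the statement therefore tend to those of an axis node in the ring and in the line of the regular host of period $k$. Apply Theorem 1. ☐

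## A.3 SECTION 4.2

*Proof of Theorem 2.* Let $S$ be the sum of the outputs on $N\cdot J\sqcup N\cdot J'$. Let $W$, $W'$ and $R$ be the sums on $J$, $J'$ and $G_\circ$, with all four sums independent. We must compare $S+W'$ with $S+W+R$.

*One component hardly affects the total.* For a fixed vector $y$, put

$$d(y)=\mathrm{TV}(S+y,\ S+W),\qquad d'(y)=\mathrm{TV}(S+y,\ S+W').$$

The sum $S+W$ involves at most $3Nn_0$ nodes, so it takes at most $(3Nn_02^p)^w\le(6Nn_0)^B$ values. Since $6Nn_0=6(n_0q^j)^2$, and $\ln(6x^2)\le2x$ for $x\ge1$, its entropy is at most $2Bn_0q^j$.

The $N+1$ copies of $J$ are independent and play symmetric roles in this sum. Hence

$$\mathrm I(W;S+W)\le\frac{\mathrm H(S+W)}{N+1}\le\frac{2B}{q^j}.$$

Pinsker's and Jensen's inequalities, together with the same argument for $J'$, give

$$\mathbb E\,d(W)\le\gamma,\qquad\mathbb E\,d'(W')\le\gamma.\tag{5}$$

*Cutting and reassembling.* For $i=0,1,2$, cut $J$ at $e_i$ into a left and a right piece. Each piece has more than $L$ blocks, so their weights are $\psi_i^-$ and $\psi_i^+$.

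Run the network on the ring, obtaining transcripts $X_0,X_1,X_2$ and block sums $R_0,R_1,R_2$. Then draw the seeds of the two pieces at $e_i$ conditioned on consistency with $X_i$, independently for all six pieces. Let $O_i^-$ and $O_i^+$ be the resulting sums of outputs, setting a sum to zero if its conditioning event has probability zero. With indices modulo 3, define

$$W_i=O_i^-+O_i^+,\qquad \widetilde W_i=O_i^-+R_i+O_{i+1}^+ .$$

Both $W_i$ and $\widetilde W_i$ are generated from the view $(X_i,X_{i+1})$ by fixed Markov kernels. Suppose that this view had law $\nu_i$. By Lemma 1, the variables $W_0,W_1,W_2,\widetilde W_0,\widetilde W_1$ would then each have the law of $W$. The variable $\widetilde W_2$ would have the law of $W'$, because $\sigma$ maps the right piece at $e_0$ to $A_3,\dots,A_{K+3}$. By Theorem 1, each of these six variables is within distance $56\gamma$ of the stated law.

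The sums $O_i^\pm$ cancel in $\sum_i\widetilde W_i-\sum_iW_i$, which therefore equals $R$. Thus

$$R+W-W'=(\widetilde W_0-W_0)+(\widetilde W_1-W_1)+(W-W_2)+(\widetilde W_2-W').\tag{6}$$

*Conclusion.* Put $\|y\|=\mathrm{TV}(S,S+y)$. Translation invariance and the triangle inequality show that $\|\cdot\|$ is subadditive, and that $\|y-y'\|$ is at most both $d(y)+d(y')$ and $d'(y)+d'(y')$.

All variables in (6) are independent of $S$. Conditioning on them gives

$$\mathrm{TV}(S+W+R,\ S+W')\le\mathbb E\,\|R+W-W'\|.$$

By (6), the right side is at most a sum of eight expectations of $d$ or $d'$. These functions take values in $[0,1]$. By (5), the two terms for $W$ and $W'$ are each at most $\gamma$, and the other six are each at most $57\gamma$. The total is $344\gamma$. ☐

## A.4 SECTION 5

*Proof of Proposition 2.* The difference $\mathrm{cnt}(P,J')-\mathrm{cnt}(P,J)$ counts the embeddings in $J'$ whose rightmost block is $A_{K+1}$, $A_{K+2}$ or $A_{K+3}$. An embedding meets at most $s\le K$ consecutive blocks, so the left end of $J'$ imposes no restriction. By periodicity, the difference equals the number $n_\infty$ of embeddings in $G_\infty$ whose rightmost block is $A_0$, $A_1$ or $A_2$. This is also the number of $\sigma$-orbits of embeddings. Thus

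$$\delta=n_\infty-\mathrm{cnt}(P,G_\circ).$$

The same holds for induced embeddings, since $J$ and $J'$ are induced subgraphs of $G_\infty$.

(a) The line is a tree and the ring contains an induced $k$-cycle, so $\delta<0$.

(b) We have $D\ge3$, because $P$ is not a star. The projection $G_\infty\to G_\circ$ is a covering map and $P$ is a tree. So projection gives a bijection between $\sigma$-orbits of homomorphisms $P\to G_\infty$ and homomorphisms $P\to G_\circ$. A lift of an embedding is an embedding, and it is induced because $G_\infty$ is a tree.

There is also an embedding in $G_\infty$ that places a longest path of $P$ on the axis. Its projection identifies the two ends of this path, and so is not an embedding. Hence $\delta>0$ for both kinds of count.

(c) We first show that, for any fixed $F$ and $c$, the defect is a polynomial in $q\ge1$ of degree at most $s-1$.

An embedding that avoids the axis bags lies in a single block. Such embeddings contribute equally to $n_\infty$ and to $\mathrm{cnt}(P,G_\circ)$, and they cancel. Any other embedding meets at most $s-1$ bags off the axis. Since $P$ is connected, these bags form trees hanging from the axis, and they are unaffected by the truncation at distance $K\ge s$.

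Root the hanging trees at the axis. In each of the two orientations, a node at distance less than $K$ from the axis has either $q$ or $q-1$ children. Say that two embeddings have the same *shape* if they differ only by renumbering equally oriented children, together with their subtrees. Whether an embedding is induced depends only on its shape. The possible shapes form a finite list that does not depend on $q$.

If a shape uses $t$ children of a node in one orientation, these can be numbered in

$$q(q-1)\cdots(q-t+1)\qquad\text{or}\qquad(q-1)(q-2)\cdots(q-t)$$

ways, according to the number of children available. These formulas are also correct when they vanish. The number of embeddings of a given shape is the product of these factors, which has degree at most $s-1$. This proves the claim.

It now suffices to choose $F$ and $c$ so that $\delta\neq0$ at $q=1$. For this value, $T$ is the axis and $G_\circ\simeq F$.

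*Suppose that $D\ge3$.* Choose nodes $x,y$ of $P$ at distance $D$, and obtain $F$ by identifying them. This creates no loops or parallel edges. Write $\bar v$ for the image of $v$ in $F$, and set $c(\bar v)=d_P(x,v)\bmod D$. This is well defined, and adjacent nodes receive equal or consecutive values. Since $F$ has fewer nodes than $P$, we have $\mathrm{cnt}(P,F)=0$.

The map $v\mapsto(a_{d_P(x,v)},\bar v)$ embeds $P$ in $G_\infty$. An additional edge among its images would have to join $x$ to a neighbor of $y$, or $y$ to a neighbor of $x$. The heights of such nodes differ by at least $D-1\ge2$, so there is no such edge. The embedding is induced, and $\delta>0$.

*Suppose that $D\le2$.* Since $P$ is not a star, it has an edge $\{x,y\}$ that lies on a cycle. Take $F=P$ and $m=3$, with $c(x)=0$, $c(y)=1$, and $c=2$ elsewhere. Then $\mathrm{cnt}(P,G_\circ)\ge1$. The line is a sequence of copies of $P$ with the edge $\{x,y\}$ removed, in which consecutive copies are joined by a single bridge.

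In a graph of diameter at most two, every bridge is incident to a leaf. Deleting the leaves of $P$ thus gives a connected subgraph that contains all cycles of $P$, and all of whose edges lie on cycles. An embedding in $G_\infty$ cannot map any of these edges to a bridge. It must therefore map this subgraph into a single copy, which has fewer cycles than $P$. This is impossible, so $n_\infty=0$ and $\delta<0$. ☐

*Proof of Theorem 3.* Set $K=L+s$, which is at least $L+3$. In cases (a) and (b), use the regular hosts of Proposition 2, for which $q^j/\kappa=B^*$. Here $J$ and $J'$ are trees and $G_\circ$ has exactly one cycle.

In case (c), one of the $s$ integers $\lfloor\Delta/s\rfloor-s+1,\dots,\lfloor\Delta/s\rfloor$ is a value of $q$ with nonzero defect. It satisfies $q>\Delta/s-s\ge\Delta/(2s)$. The corresponding host has degrees at most $qs\le\Delta$ and thickness at most $s^2$. Hence $q^j/\kappa\ge B^*$.

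In every case the counts differ, and Theorem 2 gives the bound on the distance. If the network is correct with probability at least $2/3$ on both graphs, this distance is at least $1/3$, so $B\ge B^*/1032^2$.

For the size, note that $T$ has degrees at most $\Delta$, each bag has at most $s$ nodes, and each block has at most $m\le s$ axis nodes. So $n_0\le(2K+4)s^2\Delta^{K+1}$, and both graphs have at most $3n_0^2q^{2j}\le\Delta^{O(L+s)}$ nodes. ☐

*Proof of Corollary 2.* The upper bound is Proposition 1. For the lower bound, choose $C$ so that the graphs of Theorem 3 have at most $n$ nodes. Draw their labels independently and uniformly from $\{1,\dots,n^3\}$. The labels are distinct with probability at least $1-1/(2n)\ge2/3$. A GNN that is correct on $\mathcal G_{n,\Delta}$ is therefore correct with probability at least $2/3$ on both graphs. If it has fewer than $L$ layers, add rounds with empty messages. Now apply Theorem 3. ☐

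*Proof of Corollary 3.* Let $n$ be the order of the two graphs. By induction, $\|h_v^\ell\|_\infty\le(2\Lambda\Delta)^\ell$. Round all embeddings, including the inputs, toward zero to multiples of

$$\varepsilon=\big(6\Lambda n(2\Lambda\Delta)^L\big)^{-1}.$$

The same norm bound holds for the rounded GNN. The errors satisfy $\mathrm{err}_0\le\varepsilon$ and $\mathrm{err}_\ell\le\Lambda\Delta\,\mathrm{err}_{\ell-1}+\varepsilon$, so $\mathrm{err}_L\le(2\Lambda\Delta)^L\varepsilon$. The graph-level output thus changes by at most $1/6$. Rounding it to the nearest integer gives the exact count with probability at least $2/3$.

Each coordinate takes $O(L\log(\Lambda\Delta)+\log n)=O((L+s)\log(\Lambda\Delta))$ bits. The rounded GNN therefore has capacity $O(wL(L+s)\log(\Lambda\Delta))$, and Theorem 3 applies. ☐

*Proof of Proposition 3.* Let $\omega_t(u)$ be the number of non-backtracking walks of length $t$ from the marked node to $u$. Then $\omega_0$ is the mark, $\omega_1(u)=\sum_{v\in\mathcal N(u)}\omega_0(v)$, and for $t\ge1$ the standard recurrence reads

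$$\omega_{t+1}(u)=\sum_{v\in\mathcal N(u)}\omega_t(v)-\big(|\mathcal N(u)|-\mathbf 1[t\ge2]\big)\,\omega_{t-1}(u).$$

Layer $t$ stores the mark, $\omega_{t-1}(u)$ and $\omega_t(u)$, which takes $O(k\log\Delta)$ bits. Layer $k$ outputs $\omega_k$ at the marked node and zero elsewhere.

A closed non-backtracking walk contains a cycle. Since there are no cycles shorter than $k$, such a walk of length $k$ traverses a $k$-cycle exactly once. Summing over the marked node gives the number of embeddings of the $k$-cycle. ☐
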